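\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Orthogonal Vector Field Decompositions of Morse--Smale Systems in Suitable Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A vector field is called decomposable if it is the sum of a gradient and a divergence-free field that are orthogonal at every point. Linear fields are decomposable, but the condition is overdetermined and fails for very simple nonlinear fields. In this paper, the failure is shown to be a matter of coordinates whenever the recurrent dynamics is finite and hyperbolic. Suppose a smooth system on a Riemannian manifold of dimension at least two has a proper nonnegative Lyapunov function whose orbital derivative is negative outside finitely many hyperbolic equilibria and periodic orbits. Then one global smooth change of coordinates makes it decomposable for the given metric, with a proper Morse--Bott potential. Time is not rescaled and no nonresonance condition is needed. This covers every Morse--Smale system on a closed manifold of such dimension, and the corresponding dissipative systems in Euclidean space. Conversely, a horseshoe with generic multipliers prevents the decomposition in all coordinates and for all metrics. Hence, in a $C^1$-open and dense set of smooth systems on a closed $3$-manifold, those that can be made decomposable are exactly the Morse--Smale systems.
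\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

A \emph{Lyapunov function} (LF) is most informative when it accounts for the motion of a system as well as for its stability. The model case is a gradient system. A natural enlargement, which allows rotation and limit cycles, consists of the fields $-\nabla V+h$ in which $h$ is divergence-free and tangent to the level surfaces of $V$. Suda \cite{Suda1,Suda2} studied these \emph{strictly orthogonal Helmholtz--Hodge decompositions}, and Liu \cite{Liu} used them to construct LFs and to describe the \emph{domain of attraction} (DA). The same fields are the drifts of the non-reversible diffusions with Gibbs invariant measure in \cite{LeeSeo}.

The main open issue of this approach is existence. For linear systems it reduces to an algebraic Riccati equation \cite{Suda2}, which Liu \cite{Liu} solved in all cases. For nonlinear systems, sufficient conditions are given in \cite{Suda2,Liu}. Lee and Trutnau \cite{LeeTrutnau} give further nonlinear families, together with examples for which no decomposition exists. These results concern fields of special algebraic form. They do not say which kinds of dynamics the method can reach.

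Another line of work starts from the dynamics and adapts the metric to it. Smale \cite{Smale} and Meyer \cite{Meyer} constructed energy functions for Morse--Smale systems. A system with a strict LF is a gradient system for some metric away from its equilibria \cite{BCF}, and Brooks and Maas \cite{BrooksMaas} determined when such a metric extends across nondegenerate equilibria. The metric obtained in this way is in general curved, so it does not yield a decomposition in Euclidean coordinates. Limit cycles are also excluded. The transformation rules of planar decompositions under changes of coordinates are discussed in \cite{PN}.

In this paper, the metric is prescribed and only the coordinates may change. We shall prove that, in dimension at least two, every smooth system whose recurrence consists of finitely many hyperbolic equilibria and periodic orbits, and which has a proper strict LF, is globally smoothly conjugate to a decomposable one. Saddles, limit cycles, resonances and Jordan blocks are all allowed. We also prove that horseshoes with generic multipliers are an obstruction. In dimension three, the two results settle the existence question, up to coordinates, for a $C^1$-open and dense set of systems on a closed manifold.

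A smooth conjugacy must match two kinds of invariants: the resonant terms at equilibria and periodic orbits, and the transition maps and transit times between them. The first are matched by a normal form theorem, proved with the polynomial inner product of \cite{Elphick}. The second are matched by an exact controllability theorem for autonomous gradient flows. Its proof combines a density argument with the Nash--Moser theorem, a strategy taken from Agrachev and Caponigro \cite{AC}. Approximate and exact controllability by \emph{time-dependent} gradient fields were recently obtained in \cite{KMP} and \cite{AG}. Here the field must be autonomous and the transit time must be prescribed as well. Those two results are not used.

Section \ref{Sec2} states the main theorem and proves the converse results. Section \ref{Sec3} constructs the decomposition near equilibria and periodic orbits, and Section \ref{Sec4} constructs it between level surfaces. The pieces are joined in Section \ref{Sec5}, and Section \ref{Sec6} concludes.

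\section{The decomposition in suitable coordinates}\label{Sec2}

Let $M$ be a connected Riemannian manifold without boundary, of dimension $n\ge2$. The basic case is Euclidean $\R^n$. We study the system
\begin{equation}\label{NDS}
\dot x=f(x),\quad x\in M.
\end{equation}
All functions, fields and diffeomorphisms are $C^\infty$. We write $fV$ for the derivative of $V$ along $f$, and $\phi_*f$ for the field $f$ in the new coordinates $y=\phi(x)$.

\begin{Definition}
A vector field $F$ is \emph{decomposable}, with \emph{potential} $V$, if
\begin{equation*}
F=-\nabla V+h,\qquad \dv h=0,\qquad \left<\nabla V,h\right>=0 .
\end{equation*}
\end{Definition}

Equivalently, the single function $V$ satisfies the two equations
\begin{equation}\label{two}
FV=-\Vert\nabla V\Vert^2,\qquad \Delta V=-\dv F .
\end{equation}
Whether they are compatible depends on the coordinates.

\begin{Example}\label{Exa1}
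The field $f=(-x_1+x_2^2,-x_2)^T$ is not decomposable near $0\in\R^2$. Indeed, \eqref{two} forces $\nabla V(0)=0$, and the Hessian $S$ at $0$ satisfies $S^2=S$ and $\operatorname{tr}S=2$. So $S=I$. The first equation then shows that the cubic part of $V$ is $-x_1x_2^2/3$, which contradicts $\Delta V\equiv2$. In the coordinates $y=(x_1+x_2^2,x_2)$, however, the system is $\dot y=-y$.
\end{Example}

We shall consider systems with the following property.
\begin{enumerate}[(H)]
\item There are a finite union $K$ of hyperbolic equilibria and hyperbolic periodic orbits, and a proper function $L:M\to[0,\infty)$, such that $fL<0$ on $M\backslash K$.
\end{enumerate}
Every Morse--Smale system on a closed manifold satisfies (H) \cite{Meyer}. On $\R^n$, (H) holds if the system has a compact global attractor and its chain recurrent set is such a union $K$. For this, add a proper LF of the attractor \cite{Wilson} to a bounded complete LF \cite{HS}. The van der Pol oscillator is an example.

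We call a function \emph{Morse--Bott} if its critical set is a union of submanifolds and its Hessian is nondegenerate in the directions normal to them.

\begin{Theorem}\label{Main}
Suppose $f$ satisfies (H), and let $U$ be a neighborhood of $K$. Then there is a diffeomorphism $\phi$ of $M$, with $\phi(K)=K$, such that
\begin{equation*}
\phi_*f=-\nabla V+h,\qquad \dv h=0,\qquad\left<\nabla V,h\right>=0\quad\text{on all of } M .
\end{equation*}
Moreover, the following hold.
\begin{enumerate}[1)]
\item $V$ is proper, bounded below and Morse--Bott, and its critical set is $K$.
\item $h$ is supported in $U$.
\item Suppose $K$ consists of equilibria whose Jacobians are diagonalizable over $\R$, with simple eigenvalues at each saddle. Then one can take $h=0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Let $\mathcal D\subset\R^n$ be the DA of a hyperbolic attracting equilibrium or limit cycle. By \cite{Wilson}, (H) holds on $M=\mathcal D$. So, after a diffeomorphism of $\mathcal D$, the system is decomposable for the Euclidean metric on the whole DA, and the compact sublevel sets of the potential exhaust exactly $\mathcal D$.
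\end{Remark}

\begin{Remark}
If $F$ is decomposable, then $e^{-V/\epsilon}$ solves the stationary Fokker--Planck equation $\epsilon\Delta\rho=\dv(\rho F)$ for every $\epsilon>0$. Thus every system satisfying (H) has coordinates in which additive noise of any intensity admits a Gibbs stationary density.
\end{Remark}

We next show that (H) is the right hypothesis. The \emph{multipliers} of an equilibrium are the eigenvalues of the linearized time-one map. Those of a periodic orbit are the eigenvalues of the linearized return map. Call an equilibrium or periodic orbit \emph{unbalanced} if no nonempty subfamily of its multipliers, counted with multiplicity, has a product of modulus one. This is an open and dense condition on the multipliers.

\begin{Theorem}\label{Converse}
Suppose $\phi_*f$ is decomposable for some diffeomorphism $\phi$ and some Riemannian metric.
\begin{enumerate}[1)]
\item If the potential is proper, bounded below and Morse--Bott, and its critical set is a finite union of equilibria and periodic orbits, then $f$ satisfies (H).
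\item With no assumption on the potential, every unbalanced equilibrium or periodic orbit has a neighborhood that meets no other equilibrium or periodic orbit.
\end{enumerate}
\end{Theorem}

\begin{proof}
Both conclusions are invariant under conjugacy, so let $f=-\nabla V+h$. The flow of $h$ preserves $V$ and hence the critical set $C$ of $V$. On $C$ we have $f=h$, so $C$ is invariant under $f$. By \eqref{two}, it contains every equilibrium and periodic orbit.

1) Take $L=V-\min V$. Along a component of $C$, the Hessian of $V$ is a nondegenerate quadratic form on the normal bundle. Its derivative along the linearized flow is the Hessian of $fV=-\Vert\nabla V\Vert^2$, which is negative definite on that bundle. Hence no multiplier has modulus one.

2) Let $\Gamma$ be unbalanced, of period $p$, with $p=1$ for an equilibrium. Fix $x\in\Gamma$ and let $E$ be the kernel of the Hessian of $V$ at $x$. Let $\Pi_f$ and $\Pi_h$ be the derivatives at $x$ of the time-$p$ maps of $f$ and $h$. The map $\Pi_h$ preserves volume and the Hessian. So it preserves $E$, and it acts on $T_xM/E$ as an isometry of a nondegenerate form. Therefore $|\det\Pi_h|_E|=1$.

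Along $\Gamma$, the linearized flow of $h$ preserves the kernels of the Hessian, and $Df=Dh-\operatorname{Hess}V$ agrees with $Dh$ on these kernels. Hence $\Pi_f|_E=\Pi_h|_E$. Since $E\supset T_x\Gamma$ and $\Gamma$ is unbalanced, we must have $E=T_x\Gamma$. Thus $V$ has a nondegenerate critical point on a transversal to $\Gamma$, and $\Gamma$ is isolated in $C$.
\end{proof}

By the Birkhoff--Smale theorem, a periodic orbit with a transverse homoclinic orbit is a limit of other periodic orbits. If it is unbalanced, no change of coordinates or metric makes the system decomposable. This applies, for instance, to every three-dimensional system with negative divergence and a transverse homoclinic orbit to a periodic orbit.

\begin{Corollary}\label{Cor}
Let $M$ be a closed Riemannian $3$-manifold. There is a $C^1$-open and dense set of smooth vector fields in which $f$ is smoothly conjugate to a decomposable field if and only if $f$ is Morse--Smale.
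\end{Corollary}

\begin{proof}
Gan and Yang \cite{GY} proved that every vector field on $M$ is a $C^1$ limit of fields that are Morse--Smale or have a transverse homoclinic orbit to a hyperbolic periodic orbit. Both properties are $C^1$-open. In the second case, a small perturbation makes the periodic orbit unbalanced, and this is again an open property. Now apply Theorems \ref{Main} and \ref{Converse}.
\end{proof}

The rest of the paper proves Theorem \ref{Main}.

\section{Existence near equilibria and periodic orbits}\label{Sec3}

\subsection{Two lemmas}

On $\R^d$, write $\partial W$ for the Euclidean gradient of $W$. For an alternating array $P=(P^{ijl})$ of functions, let $\dv P$ be the skew-symmetric matrix with entries $\sum_l\partial_lP^{ijl}$. Its columns are divergence-free. Hence, for every function $W$, the field $(\dv P)\partial W$ is divergence-free and annihilates $W$. The same holds for $\Omega\,\partial W$ when $\Omega$ is a constant skew-symmetric matrix.

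\begin{Lemma}\label{Alg}
Let $S=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ be real and invertible, and let $k\ge2$. Every homogeneous polynomial vector field of degree $k$ has the form
\begin{equation}\label{sum}
[Sx,\xi]+\partial W+(\dv P)Sx,
\end{equation}
where $\xi$, $W$, $P$ are homogeneous polynomials of degrees $k$, $k+1$, $k$. If $S$ is definite or has simple eigenvalues, one can take $P=0$.
\end{Lemma}

\begin{proof}
Use the inner product on polynomials for which $\partial_i$ is adjoint to multiplication by $x_i$. Let $R$ be orthogonal to all fields \eqref{sum}, and put $D=\sum_j\lambda_jx_j\partial_j$. Orthogonality to the first two terms gives
\begin{equation*}
DR_i=\lambda_iR_i,\qquad \sum_ix_iR_i=0 .
\end{equation*}
For an eigenvalue $\lambda$, let $I_\lambda=\{i:\lambda_i=\lambda\}$ and $x_\lambda=(x_i)_{i\in I_\lambda}$. Since $D(x_iR_i)=2\lambda_ix_iR_i$, we get
\begin{equation}\label{block}
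\sum_{i\in I_\lambda}x_iR_i=0\quad\text{for each }\lambda .
\end{equation}
If the eigenvalues are simple, this gives $R=0$. If $S$ is definite, then $DR_i=\lambda R_i$ and $k\ge2$ imply that $R_i$ does not depend on $x_\lambda$ for $i\in I_\lambda$. Again \eqref{block} gives $R=0$.

In the remaining case there are at least two distinct eigenvalues. Orthogonality to the third term says that, for all $i,j,l$,
\begin{equation*}
x_l(\lambda_j\partial_jR_i-\lambda_i\partial_iR_j)+x_i(\lambda_l\partial_lR_j-\lambda_j\partial_jR_l)+x_j(\lambda_i\partial_iR_l-\lambda_l\partial_lR_i)=0 .
\end{equation*}
Fix $i\in I_\lambda$ and an eigenvalue $\mu\ne\lambda$, and put $E_\lambda=\sum_{j\in I_\lambda}x_j\partial_j$. Multiply by $x_jx_l$ and sum over $j\in I_\lambda$ and $l\in I_\mu$. By \eqref{block}, the middle term disappears and $\sum_{j\in I_\lambda}x_j\partial_iR_j=-R_i$. What remains is
\begin{equation*}
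\lambda\Vert x_\mu\Vert^2(E_\lambda+1)R_i=\mu\Vert x_\lambda\Vert^2E_\mu R_i .
\end{equation*}
Suppose $R_i\ne0$, and let $m$ be the lowest degree in $x_\lambda$ that occurs in it. The left side has a nonzero part of degree $m$ in $x_\lambda$, whereas the right side has only degrees at least $m+2$. Hence $R=0$.
\end{proof}

We recall the theorem of Sternberg and Chen. A map is \emph{flat} on a set if it vanishes there with all its derivatives.

\begin{Theorem}[\cite{Chen}; see also \cite{KH}, Section 6.6]\label{Chen}
Two germs of vector fields, or of diffeomorphisms, with the same Taylor series at a hyperbolic fixed point are conjugate by a germ of a diffeomorphism whose Taylor series is the identity.
\end{Theorem}

Its extension to periodic orbits is standard (compare \cite{BLW}). We include the argument because time must be preserved.

\begin{Lemma}\label{Flat}
Suppose $f_1-f_2$ is flat on a hyperbolic periodic orbit $\Gamma$ of $f_1$. Then $f_1$ and $f_2$ are conjugate near $\Gamma$ by a diffeomorphism that agrees with the identity to infinite order on $\Gamma$.
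\end{Lemma}

\begin{proof}
On a transversal, let $\Pi_1,\Pi_2$ be the return maps and $\tau_1,\tau_2$ the return times. Theorem \ref{Chen} gives $\sigma$ with $\sigma\Pi_1=\Pi_2\sigma$ and $\sigma-\mathrm{id}$ flat at $0$. The function $\rho=\tau_1-\tau_2\circ\sigma$ is flat at $0$.

By cutting off, assume that $\rho$ has compact support and that $\Pi_1$ is a global diffeomorphism close to its linear part, with linear stable and unstable manifolds. A partition of unity on the unit sphere splits $\rho$ as $\rho_s+\rho_u$, with $\rho_s$ flat on the stable and $\rho_u$ flat on the unstable subspace. The series
\begin{equation*}
u=\sum_{j\ge1}\rho_s\circ\Pi_1^{-j}-\sum_{j\ge0}\rho_u\circ\Pi_1^{j}
\end{equation*}
converges locally with all derivatives. Indeed, the orbits approach these subspaces exponentially, while each derivative of the iterates grows at most exponentially. The sum is flat at $0$ and satisfies $u\circ\Pi_1-u=\rho$. Therefore, with $\varphi^i_t$ the flow of $f_i$, the map $\varphi^1_t(x)\mapsto\varphi^2_{t+u(x)}(\sigma x)$ is well defined near $\Gamma$. It is the required conjugacy.
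\end{proof}

\subsection{The local decomposition}

\begin{Theorem}\label{Local}
Let $\Gamma$ be a hyperbolic equilibrium or periodic orbit of $f$. There is a diffeomorphism $\phi$, supported in any given neighborhood of $\Gamma$ and preserving $\Gamma$, such that $\phi_*f=-\nabla V+h$ is decomposable near $\Gamma$ and the following hold.
\begin{enumerate}[1)]
\item $V$ is Morse--Bott with critical set $\Gamma$.
\item $h$ agrees near $\Gamma$ with a divergence-free field that annihilates $V$ and is supported in an arbitrarily small neighborhood of $\Gamma$.
\item If $\Gamma$ is an equilibrium as in Theorem \ref{Main}, 3), one can take $h=0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Step 1. The linear part.} Let $d$ be the codimension of $\Gamma$. By the real Jordan form, the Jacobian at an equilibrium is similar to $H+A$, and the linearized return map of an orbit of period $p$ is similar to $Je^{pA}$, where
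\begin{equation*}
A=-S+\varepsilon N .
\end{equation*}
Here $S$ is diagonal and invertible, $N$ is nilpotent, $H$ is skew-symmetric, $J$ is orthogonal, and the matrices commute. The number $\varepsilon>0$ is arbitrary and will be chosen in Step 4.

For an equilibrium, let $\mathcal M=\R^d$ and $Z=Hx\cdot\partial_x$, and let $\mathbb T$ be the closure of $\{e^{tH}\}$. For a periodic orbit, let $\mathcal M$ be the quotient of $\R\times\R^d$ by $(\theta+p,x)\sim(\theta,Jx)$, let $Z=\partial_\theta$, and let $\mathbb T$ be the closure of $\{J^k:k\in\mathbb Z\}$. In both cases $\mathbb T$ is a compact group of orthogonal matrices commuting with $S$ and $N$.

On each eigenspace of $S$, the matrix $A$ has a single eigenvalue, which is nonzero. So there the Lyapunov equation $AX+XA^T=-2I$ has a unique solution, and this solution is symmetric and definite. Let $X$ be the resulting block diagonal matrix. It commutes with $\mathbb T$, is polynomial in $\varepsilon$, and equals $S^{-1}$ at $\varepsilon=0$. Then
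\begin{equation}\label{lin}
\Omega\coloneqq AX+I\ \text{ is skew-symmetric},\qquad A=(\Omega-I)X^{-1}.
\end{equation}
This is the linear decomposition of \cite{Liu}, applied block by block.

\emph{Step 2. Two charts.} Let $\mathcal X_m$ be the space of fields $a\,\partial_\theta+R\cdot\partial_x$ on $\mathcal M$ in which $a$ and $R$ are homogeneous polynomials in $x$ of degrees $m$ and $m+1$, with coefficients depending on $\theta$. We say that these fields have \emph{weight} $m$. For an equilibrium, $a$ and $\theta$ are absent. Weights add under the Lie bracket.

By Floquet theory, there is a tubular neighborhood $\alpha$ of $\Gamma$, defined near $\{x=0\}\subset\mathcal M$, such that $\alpha^*f$ equals
\begin{equation*}
F_{\rm lin}=Z+Ax\cdot\partial_x
\end{equation*}
up to terms of positive weight.

Choose a second tubular neighborhood $\beta$, isotopic to $\alpha$, in which $\theta$ is proportional to arclength on $\Gamma$ and the $\partial_{x_i}$ are orthonormal and normal to $\Gamma$ along $\Gamma$. This only requires reparametrizing $\Gamma$, tilting the fibers, and applying a positive definite map in each fiber. The Riemannian volume density $\varrho$ is then a constant $c$ on $\Gamma$. Replace $x$ by
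\begin{equation*}
x\left(\frac dc\int_0^1\varrho(\theta,tx)\,t^{d-1}\mathrm dt\right)^{1/d}.
\end{equation*}
This makes the density equal to $c$ everywhere and does not change the frame along $\Gamma$. We give $\mathcal M$ the metric pulled back by $\beta$.

\emph{Step 3. A family of decomposable fields.} Consider
\begin{equation}\label{ansatz}
F=-\nabla V+h,\qquad h=bZ+(\Omega+\dv P)\partial V .
\end{equation}
Here $V$, $b$, $P$ depend only on $x$ and are $\mathbb T$-invariant, with $P$ regarded as a tensor. We require
\begin{equation*}
V=\tfrac12x^TX^{-1}x+O(\Vert x\Vert^3),\qquad P=O(\Vert x\Vert^2),\qquad b(0)=1,
\end{equation*}
and $b\equiv1$ for an equilibrium. Since the volume density is constant and $ZV=Zb=0$, we have $\dv h=0$ and $hV=0$. So $F$ is decomposable. By \eqref{lin}, it equals $F_{\rm lin}$ up to terms of positive weight.

Let $m\ge1$. Add to $V$, $P$, $b$ invariant homogeneous polynomials $W$, $P_m$, $b_m$ of degrees $m+2$, $m+1$, $m$. This changes $F$ by
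\begin{equation}\label{delta}
b_m\partial_\theta+(\Omega-I)\partial W+(\dv P_m)X^{-1}x\in\mathcal X_m
\end{equation}
and by terms of higher weight. The metric enters only in the latter.

\emph{Step 4. The homological equation.} We claim that $\varepsilon$ can be chosen so that, for all $m\ge1$, every element of $\mathcal X_m$ is the sum of a field \eqref{delta} and a bracket $[F_{\rm lin},\xi]$ with $\xi\in\mathcal X_m$.

Expand in eigenvectors of $[Z,\cdot]$. For a periodic orbit this is a Fourier expansion, with frequencies in finitely many cosets of $(2\pi/p)\mathbb Z$. The eigenvalues of $[Z,\cdot]$ are imaginary, whereas the commuting operator $[Ax,\cdot]$ has real spectrum. Thus $[F_{\rm lin},\cdot]$ is invertible on the eigenspaces with nonzero eigenvalue, with uniformly bounded inverses. It remains to treat the kernel of $[Z,\cdot]$, which consists of the $\mathbb T$-invariant fields independent of $\theta$.

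The $\theta$-component of such a field is supplied by $b_m$. For the other components, consider the linear map
\begin{equation*}
(\xi,W,P_m)\mapsto[Ax,\xi]+(\Omega-I)\partial W+(\dv P_m)X^{-1}x
\end{equation*}
from all homogeneous polynomial triples of the appropriate degrees to the fields of degree $m+1$ on $\R^d$. At $\varepsilon=0$ it is onto, by Lemma \ref{Alg}. Its entries are rational in $\varepsilon$, so it is onto for all but finitely many $\varepsilon$. Choose $\varepsilon>0$ outside the countable union, over $m$, of these finite sets. The map is $\mathbb T$-equivariant, so by averaging, invariant fields have invariant preimages. This proves the claim.

\emph{Step 5. The conjugacy.} Pushing forward by the time-one map of $\xi\in\mathcal X_m$ adds $[F_{\rm lin},\xi]$ in weight $m$ and leaves lower weights unchanged. By Step 4 and induction on $m$, a formal diffeomorphism therefore takes $\alpha^*f$ to a formal field of the form \eqref{ansatz}. Use Borel's lemma to realize the formal diffeomorphism and the series $V,b,P$ by smooth objects, and average $V,b,P$ over $\mathbb T$. The two resulting fields differ by a field that is flat on $\{x=0\}$.

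By Theorem \ref{Chen} or Lemma \ref{Flat}, we obtain a germ $\sigma$ with $\sigma_*\alpha^*f=F$. It induces the identity on $\{x=0\}$ and on its normal bundle. So $\beta\sigma$ and $\alpha$ are isotopic tubular neighborhoods. By isotopy extension \cite{Hirsch}, $\beta\sigma\alpha^{-1}$ agrees near $\Gamma$ with a diffeomorphism $\phi$ supported in the given neighborhood. Statement 1) is clear. In case 3) we have $Z=0$, $N=0$ and $\Omega=0$, and Lemma \ref{Alg} allows $P=0$.

\emph{Step 6. Cutting off $h$.} If $d\ge3$, then $\Omega=\dv P_0$ with
\begin{equation*}
P_0^{ijl}=(\Omega^{ij}x_l+\Omega^{jl}x_i+\Omega^{li}x_j)/(d-2).
\end{equation*}
If $\Omega=0$, put $P_0=0$. In either case, for a cutoff function $\chi$ of $\Vert x\Vert$, the field $\chi bZ+\dv(\chi(P+P_0))\partial V$ satisfies 2). Finally, if $d\le2$ and $\Omega\ne0$, then $N\neq0$. So $S$ is scalar and $X$ is definite. In this case we use $\chi(V)h$, with $\chi$ a cutoff function near $0$.
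\end{proof}

\section{Existence between level surfaces}\label{Sec4}

Suppose that every orbit in a compact region enters through one hypersurface and leaves through another. The \emph{transition} of the region is the pair $(\psi,T)$, where $\psi(y)$ is the exit point and $T(y)$ the transit time of the orbit entering at $y$. We show that decomposable fields realize every transition in the appropriate isotopy class. We first treat gradient fields in a collar and then a general layer.

\subsection{Gradient fields in a collar}

Let $\Sigma$ be a closed manifold of dimension $n-1$, not necessarily connected, and let $I$ be a compact interval. Give $\Sigma\times I$ a metric $\mathrm dr^2+\gamma_r$, and write $\nabla^r$ for the gradient of $\gamma_r$.

\begin{Definition}
An \emph{insert} on $I$ is a function $u$ on $\Sigma\times I$ such that $u_r>0$ and $u-r$ is constant near each of the two ends.
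\end{Definition}

The orbits of $\nabla u$ satisfy
\begin{equation}\label{ode}
\frac{\mathrm dy}{\mathrm dr}=\frac{\nabla^ru}{u_r},\qquad\frac{\mathrm dt}{\mathrm dr}=\frac1{u_r}.
\end{equation}
Identify a pair $(\psi,T)$ with the map $(y,t)\mapsto(\psi(y),t+T(y))$ of $\Sigma\times\R$. The pairs with $\psi$ isotopic to the identity form a group $G$, which carries the $C^\infty$ topology. Let $G_+$ be the open subset where $T>0$, and let $\mathcal R(I)\subset G_+$ be the set of transitions of inserts on $I$. Inserts on adjacent intervals can be concatenated after adding a constant, and their transitions then compose.

\begin{Lemma}\label{Dense}
$\mathcal R(I)$ is dense in $G_+$.
\end{Lemma}

\begin{proof}
Fix $r_0$ in the interior of $I$, functions $v_1,\dots,v_k$ on $\Sigma$, and positive functions $a_1,\dots,a_k$ on $\Sigma$. Choose $0<s_1<\dots<s_k<1$. Choose a function $w$ on $\Sigma\times[0,1]$ with $w_s>0$, independent of $y$ near $s=0$ and $s=1$, such that
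\begin{equation*}
w(\cdot,s_i)=v_i+C_i,\qquad w_s(\cdot,s_i)=1/a_i .
\end{equation*}
This is possible if the constants $C_i$ increase fast enough.

Take a sequence of positive functions $q$ on $[0,1]$ for which $q^2\mathrm ds$ tends weakly to $\sum_i\delta_{s_i}$ and $\int q\,\mathrm ds$ tends to $0$. Put $r=r_0+\int_0^sq$, and define $u=w$ on the corresponding thin collar. Extend $u$ to an insert by functions of $r$ alone, so steep that the time spent outside the thin collar tends to $0$. Inside it, \eqref{ode} becomes
\begin{equation*}
\frac{\mathrm dy}{\mathrm d\sigma}=\frac{\nabla^rw}{w_s},\qquad\frac{\mathrm dt}{\mathrm d\sigma}=\frac1{w_s},\qquad\text{where }\sigma=\int_0^sq^2 .
\end{equation*}
The right sides are bounded in every $C^m(\Sigma)$. For $i-1<\sigma<i$ they converge to the field
\begin{equation}\label{gen}
a_i(\nabla^{r_0}v_i+\partial_t).
\end{equation}
By Gronwall's inequality, the transitions converge in $C^\infty$ to the product of the time-one maps of the fields \eqref{gen}.

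Let $\mathcal S$ be the closure in $G$ of the set of all such products. It is a semigroup contained in the closure of $\mathcal R(I)$. By the Lie--Trotter formula, the $t$-independent fields on $\Sigma\times\R$ whose positive-time maps all lie in $\mathcal S$ form a closed convex cone. For every $a>0$ and every $v$, this cone contains $a\partial_t$ and
\begin{equation*}
a\nabla^{r_0}v=\lim_{\eta\to0^+}\eta a\left(\nabla^{r_0}(v/\eta)+\partial_t\right).
\end{equation*}
If $(z_i)$ embeds $\Sigma$ in a Euclidean space, then every vector field on $\Sigma$ can be written as
\begin{equation*}
\sum b_i\nabla^{r_0}z_i=\sum(b_i+C)\nabla^{r_0}z_i+\sum C\,\nabla^{r_0}(-z_i).
\end{equation*}
For large $C$ all coefficients on the right are positive, so the field lies in the cone. By discretizing an isotopy, $\mathcal S$ contains $(\psi,0)$ for every $\psi$ isotopic to the identity. It also contains $(\mathrm{id},T)$ for every $T>0$. Hence $\mathcal S\supset G_+$.
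\end{proof}

To pass from approximate to exact realization, we use the Nash--Moser theorem in the following form.

\begin{Theorem}[\cite{Hamilton}, Theorem III.1.1.3]\label{NM}
Let $\mathcal T$ be a smooth tame map from an open subset of a tame Fr\'echet space into a tame Fr\'echet space. If its derivative has a smooth tame family of right inverses, then $\mathcal T$ is locally surjective.
\end{Theorem}

Spaces of smooth sections over compact manifolds, with or without boundary, are tame. Nonlinear differential operators, integration in one variable, and composition and inversion of diffeomorphisms are smooth tame maps \cite[Part II]{Hamilton}. So is the map that sends a time-dependent vector field to its flow. Indeed, it is inverse to the smooth tame map $\Theta\mapsto\dot\Theta\circ\Theta^{-1}$, whose derivative is inverted by the variation of constants formula, and the inverse function theorem \cite[III.1.1.1]{Hamilton} applies.

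\begin{Lemma}\label{Open}
For every $\eta>0$, the set $\mathcal R(I)$ contains a nonempty open subset of $G$ on which $T<\eta$.
\end{Lemma}

\begin{proof}
\emph{Step 1. A pointwise functional.} Fix $r_*$ in the interior of $I$, and let $\mathrm dy$ be the volume of $\gamma_{r_*}$. Use local coordinates on $\Sigma$ in which $\mathrm dy$ is Lebesgue measure, and write $z=(t,y)$. Indices $a,b$ run over $0,\dots,n-1$, indices $i,j$ run over $1,\dots,n-1$, and repeated indices are summed.

Sections of $\R\oplus T^*\Sigma$ are the $1$-forms $\omega=\omega_a(y)\,\mathrm dz^a$ on $\Sigma\times\R$. Given a metric on part of $\Sigma\times\R$, with inverse $(m^{ab})$, put
\begin{equation}\label{e}
e(t,y)[\omega]=\partial_b(m^{ab}\omega_a)=m^{aj}\partial_j\omega_a+(\partial_bm^{ab})\omega_a .
\end{equation}
This is the divergence, with respect to $\mathrm dt\,\mathrm dy$, of the vector field dual to $\omega$. So it is a well-defined linear functional of the $1$-jet of $\omega$ at $y$. It vanishes on the jets for which
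\begin{equation}\label{null}
\omega(y)=0,\qquad\partial_j\omega_0=0,\qquad\partial_j\omega_i+\partial_i\omega_j=0 .
\end{equation}
Let $\mathcal E\to\Sigma$ be the quotient of the bundle of $1$-jets by the subbundle \eqref{null}. Then $e(t,y)\in\mathcal E_y^*$.

Let $\Phi=(\psi,T)\in G$ and $r'\in I$. Transport the metric of the collar to $\Sigma\times\R$ by the map
\begin{equation*}
(x,r)\mapsto(t,y)=\left(r-r'+T(\psi^{-1}x),\ \psi^{-1}x\right),
\end{equation*}
and evaluate \eqref{e} on the image of the level $r=r'$. This defines $e_{r',\Phi}(y)\in\mathcal E_y^*$. It is continuous in $(r',\Phi,y)$ and does not change when a constant is added to $T$.

\emph{Step 2. For each $y$, the functionals $e_{r_*,\Phi}(y)$, $\Phi\in G$, span $\mathcal E^*_y$.} Let a jet $\omega$ be annihilated by all of them. Center the coordinates at $y$, with $\gamma_{r_*}$ equal to the identity matrix there. We use only those $\psi$ that fix $y$. Up to a constant, the transporting map is $z^0=r+\tau(x)$, $z^i=\kappa^i(x)$. The $2$-jet of $(\tau,\kappa)$ at $0$ is arbitrary, subject to $\kappa(0)=0$ and $\det D\kappa(0)>0$.

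First take $\tau=c_0(x^1)^2$ and $\kappa^i=x^i+c_i(x^i)^2$, with no summation. At the point in question $m^{ab}$ does not depend on the $c_a$, while $\partial_bm^{ab}$ changes by $\Delta z^a+\partial_a(\partial_bz^b)$. This equals $2c_0$ for $a=0$ and $4c_i$ for $a=i$. Since the $c_a$ are arbitrary, $\omega(y)=0$.

Now $m^{aj}\partial_j\omega_a=0$ for all choices of $\tau$ and $\kappa$. Here $(m^{ij})=D\kappa\,D\kappa^T$ is an arbitrary positive definite matrix, and $(m^{0j})=D\kappa\,\partial\tau$ is an arbitrary vector. Hence $\omega$ satisfies \eqref{null}.

\emph{Step 3. A base insert.} By compactness, there are $\Phi_1,\dots,\Phi_k\in G$ such that the $e_{r_*,\Phi_l}(y)$ span $\mathcal E_y^*$ for every $y$. This persists when $r_*$ is replaced by nearby levels $r_1<\dots<r_k$ and each $\Phi_l$ is slightly perturbed. By adding constants to the times, assume $\Phi_l\Phi_{l-1}^{-1}\in G_+$, where $\Phi_0=\mathrm{id}$.

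Apply Lemma \ref{Dense} on the successive subintervals and concatenate. This gives an insert $u_*$ such that $u_*-r$ is constant near each level $r_l$, and the transition from the initial end to that level is as close to $\Phi_l$ as we wish.

For any insert $u$, introduce the flow-box coordinates $(t,y)$ of $\nabla u$, where $y$ is the entry point and $t$ the elapsed time. Let $e$ be the functional \eqref{e} of the collar metric in these coordinates. For $u=u_*$, the flow-box coordinates near the level $r_l$ are of the kind used in Step 1. So the values of $e$ along each orbit span $\mathcal E_y^*$.

Choose $\chi(r)\ge0$ with support in the interior of $I$ and with $\chi(r_l)>0$ for all $l$. For $w$ near $0$ in $C^\infty(\Sigma\times I)$, the function $u_*+\chi w$ is an insert, and its Gramian
\begin{equation*}
\mathcal G_w(y)=\int\chi\,e(t,y)\otimes e(t,y)\,\mathrm dt\ :\ \mathcal E_y\to\mathcal E_y^*
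\end{equation*}
is invertible for every $y$. Let $\mathcal T(w)=(\psi,T)$ be the transition of this insert. By \eqref{ode}, $\mathcal T$ is a smooth tame map into a chart of $G$.

\emph{Step 4. A right inverse.} A variation $\dot w$ perturbs the field, which is $\partial_t$ in flow-box coordinates, by $\nabla(\chi\dot w)$. Let
\begin{equation*}
\zeta^a(y)=\int m^{ab}\partial_b(\chi\dot w)\,\mathrm dt,\qquad\zeta=(\zeta^0,\zeta')\in\R\oplus T_y\Sigma .
\end{equation*}
To first order, the perturbed orbit is displaced by $\zeta(y)$ once it has left the support of $\chi$. Hence
\begin{equation*}
D\mathcal T(w)\dot w=\left(\mathrm d\psi(\zeta'),\ \mathrm dT(\zeta')-\zeta^0\right).
\end{equation*}
It therefore suffices to produce any prescribed section $\zeta$. Integration by parts gives, for every section $\omega$,
\begin{equation}\label{parts}
\int_\Sigma\omega(\zeta)\,\mathrm dy=-\int_\Sigma\int\chi\,\dot w\;e(t,y)[\omega]\,\mathrm dt\,\mathrm dy .
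\end{equation}
Given $\zeta$, let $\hat\zeta(y)\in\mathcal E_y^*$ be the functional $\omega\mapsto\omega(\zeta)(y)$, and set
\begin{equation*}
\dot w(t,y)=-e(t,y)\left[\mathcal G_w(y)^{-1}\hat\zeta(y)\right].
\end{equation*}
Then $-\int\chi\,\dot w\,e\,\mathrm dt=\hat\zeta$ at every $y$. By \eqref{parts}, this $\dot w$ produces $\zeta$.

The formula for $\dot w$ is built from the flow of \eqref{ode} by the tame operations listed above and pointwise inversion of matrices. So it defines a smooth tame family of right inverses. By Theorem \ref{NM}, $\mathcal R(I)$ has nonempty interior.

\emph{Step 5. Small times.} Apply this to an interval $I'$ in the interior of $I$, and take a nonempty open subset of $\mathcal R(I')$ on which $T$ is uniformly bounded. Multiply the corresponding inserts by a large constant $\lambda$. Extend them to $I$ by fixed steep functions of $r$, up to additive constants. The transitions become $(\psi,T/\lambda+c)$, where the constant $c$ is as small as we wish. These still form an open set.
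\end{proof}

\begin{Theorem}\label{Exact}
$\mathcal R(I)=G_+$.
\end{Theorem}

\begin{proof}
Let $\Phi=(\psi,T)\in G_+$, and split $I$ into consecutive intervals $I_1$ and $I_2$. By Lemma \ref{Open}, there is a nonempty open set $\mathcal O\subset\mathcal R(I_1)$ whose times are smaller than $\min T$. Then $\Phi\,\mathcal O^{-1}$ is a nonempty open subset of $G_+$. By Lemma \ref{Dense}, it meets $\mathcal R(I_2)$. Thus $\Phi\in\mathcal R(I_2)\mathcal R(I_1)\subset\mathcal R(I)$.
\end{proof}

\subsection{General layers}

\begin{Theorem}\label{Layer}
Let $F_0=-\nabla V+h$ be decomposable, and let $\mathcal W=V^{-1}[c^-,c^+]$ be compact and free of critical points. Put $\Sigma^\pm=V^{-1}(c^\pm)$. Let $\psi:\Sigma^+\to\Sigma^-$ be a diffeomorphism isotopic to the exit map of $F_0$, and let $T$ be a positive function on $\Sigma^+$. Then there is a decomposable field $F=-\nabla\tilde V+\tilde h$ on $\mathcal W$ with transition $(\psi,T)$, such that the following hold.
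\begin{enumerate}[1)]
\item $F=F_0$ near $\partial\mathcal W$, and $\tilde V-V$ is constant near each of $\Sigma^+$ and $\Sigma^-$.
\item $\tilde V$ has no critical points, and $\tilde V(\Sigma^+)-\tilde V(\Sigma^-)\ge1$.
\item The support of $\tilde h$ is contained in that of $h$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Multiplying $h$ by a function of $V$ preserves decomposability. So we may assume $h=0$ near an intermediate level $\Sigma=V^{-1}(c)$. Let $r$ be the signed distance from $\Sigma$, increasing as $V$ decreases. Replace $V$ by
\begin{equation*}
V+\chi(r)(c-r-V),
\end{equation*}
where $\chi$ takes values in $[0,1]$, equals $1$ near $0$, has small support, and has $\sup|r\chi'|$ small. Since $c-r-V=O(|r|)$, the $r$-derivative remains negative. Now $V=c-r$ and $F_0=\partial_r$ on a collar $\Sigma\times I$ bounded by two level surfaces.

Next multiply the whole field by a function $\kappa(V)\ge1$. The product is decomposable, with potential $\int\kappa(V)\,\mathrm dV$. Take $\kappa=1$ near $\partial\mathcal W$ and near the collar, and very large on most of the rest. We can then ensure that the potential drops by at least $1$ outside the collar, and that the maximal transit times above and below the collar add up to less than $\min T$.

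Each of these modifications is a homotopy through fields that cross $\mathcal W$, so the isotopy class of the exit map is unchanged. Let $\Phi_{\rm in}$ and $\Phi_{\rm out}$ be the transitions above and below the collar. Then $\Phi_{\rm out}^{-1}\circ(\psi,T)\circ\Phi_{\rm in}^{-1}$ belongs to $G_+$. By Theorem \ref{Exact}, it is the transition of an insert $u$. Replace $\partial_r$ by $\nabla u$ on the collar, and adjust the additive constants in the potential.
\end{proof}

\section{Global existence}\label{Sec5}

\begin{proof}[Proof of Theorem \ref{Main}]
Apply Theorem \ref{Local} to each component of $K$. After this change of coordinates, (H) still holds, and $f$ is decomposable near $K$ with a Morse--Bott potential $V_0$.

\emph{Step 1. A global LF that extends $V_0$.} Let $\chi$ have compact support in the domain of $V_0$ and equal $1$ on an open neighborhood $U_0$ of $K$, with $fV_0<0$ on $U_0\backslash K$. The flow $\varphi_t$ of $f$ exists for all $t\ge0$, and the set $L(K)$ is finite. Put $c=\max L(K)+1$.

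For $x\notin K$, choose $t\ge0$ with $L(\varphi_tx)\notin L(K)$. Choose a bounded nondecreasing function $\beta$, locally constant near $L(K)$, with $\beta'(L(\varphi_tx))>0$. The function $\beta\circ L\circ\varphi_t$ is nonincreasing along orbits and locally constant near $K$, and its derivative along $f$ is negative near $x$. Finitely many such functions suffice for the compact set $\{L\le c\}\backslash U_0$. Add to their sum a function $\beta_0(L)$, where $\beta_0$ vanishes on $(-\infty,c]$, has positive derivative on $(c,\infty)$, and is unbounded.

The result $\ell$ is proper, bounded below and locally constant near $K$. It satisfies $f\ell\le0$ everywhere and $f\ell<0$ outside $U_0$. For a large constant $C$, the function
\begin{equation*}
V=\chi V_0+C\ell
\end{equation*}
therefore satisfies $fV<0$ on $M\backslash K$, and $\mathrm dV=\mathrm dV_0$ near $K$.

By Theorem \ref{Local}, 2), there is a divergence-free field $h_0$, supported in $U$ and annihilating $V$, such that $F_0=-\nabla V+h_0$ equals $f$ near $K$. In case 3), we take $h_0=0$. For $0\le\tau\le1$, put $f_\tau=(1-\tau)F_0+\tau f$, with flow $\varphi^\tau_t$. These fields all agree near $K$, and $f_\tau V<0$ on $M\backslash K$.

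\emph{Step 2. Conjugacies near the critical levels.} Let $c_0<c_1<\cdots$ be the critical values of $V$. If $M$ is not compact, continue the list by a sequence tending to infinity. Choose open neighborhoods $U_1\Subset U_2$ of $K$ with $f=F_0$ on $U_2$, and put
\begin{equation*}
B_j=\{|V-c_j|\le\delta_j\}.
\end{equation*}
If $\delta_j$ is small, each point of $B_j\backslash U_1$ has the form $\varphi^0_t(x)$, with $V(x)=c_j$ and $t=O(\delta_j)$. Send it to $\varphi^\tau_t(x)$. This map is the identity near $\partial U_1$, and we extend it by the identity on $U_1$.

The resulting map $\phi_{j,\tau}$ conjugates $F_0$ to $f_\tau$. It is a local diffeomorphism that fixes $V^{-1}(c_j)$ pointwise and preserves the sign of $V-c_j$. After decreasing $\delta_j$, it embeds a neighborhood of $B_j$ for all $\tau\in[0,1]$. We may also assume that, on its image, $V$ is closer to $c_j$ than to $c_{j\pm1}$.

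\emph{Step 3. The layers.} Put $\Sigma_j^-=V^{-1}(c_j+\delta_j)$ and $\Sigma_j^+=V^{-1}(c_{j+1}-\delta_{j+1})$, and let $\mathcal W_j$ be the layer between them. In the open slab $\{c_j<V<c_{j+1}\}$, every orbit of $f_\tau$ runs through all the levels.

The set $\{c_j<V\le c_j+\delta_j\}$ is the disjoint union of the forward $F_0$-orbits of the points of $\Sigma_j^-$, followed until $V$ tends to $c_j$. The map $\phi_{j,\tau}$ takes them injectively to forward $f_\tau$-orbits along which $V$ tends to $c_j$. Its image contains every point at which $V$ is slightly larger than $c_j$. Hence $\phi_{j,\tau}(\Sigma_j^-)$ meets each orbit of $f_\tau$ in the slab exactly once, and transversally. The same holds for $\phi_{j+1,\tau}(\Sigma_j^+)$, which each orbit meets first.

There are therefore diffeomorphisms $\psi_\tau:\Sigma_j^+\to\Sigma_j^-$ and functions $T_\tau>0$, smooth in $\tau$, such that
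\begin{equation}\label{match}
\varphi^\tau_{T_\tau(y)}\left(\phi_{j+1,\tau}(y)\right)=\phi_{j,\tau}\left(\psi_\tau(y)\right),\quad y\in\Sigma_j^+ .
\end{equation}
The map $\psi_0$ is the exit map of $F_0$. So Theorem \ref{Layer} gives a decomposable field $F$ on $\mathcal W_j$, equal to $F_0$ near the boundary, with transition $(\psi_1,T_1)$.

\emph{Step 4. Gluing.} Put $F=F_0$ on every $B_j$. After adding constants successively, the potentials on $B_0,\mathcal W_0,B_1,\mathcal W_1,\dots$ fit together into a potential $\tilde V$ for $F$ on $M$. It is Morse--Bott with critical set $K$. It increases by at least $1$ across each layer, so it is proper and bounded below. The divergence-free part of $F$ is supported in the support of $h_0$.

Let $\varphi^F_t$ be the flow of $F$. Define $\Psi=\phi_{j,1}$ on $B_j$, and on $\mathcal W_j$ define
\begin{equation*}
\Psi\left(\varphi^F_t(y)\right)=\varphi^1_t\left(\phi_{j+1,1}(y)\right),\qquad y\in\Sigma_j^+,\quad0\le t\le T_1(y).
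\end{equation*}
By \eqref{match}, the two definitions agree on $\Sigma_j^\pm$. Near these transversals both conjugate $F=F_0$ to $f$, so they agree to all orders. By Step 3, $\Psi$ maps $\mathcal W_j$ diffeomorphically onto the region between $\phi_{j,1}(B_j)$ and $\phi_{j+1,1}(B_{j+1})$. Thus $\Psi$ is a diffeomorphism of $M$, equal to the identity near $K$, and $\Psi_*F=f$. The required $\phi$ is the initial change of coordinates followed by $\Psi^{-1}$.
\end{proof}

\section{Conclusions}\label{Sec6}

The existence of an orthogonal decomposition into a gradient and a divergence-free field was studied up to smooth changes of coordinates, for a prescribed metric in dimension at least two. The decomposition exists globally for every system that has a proper nonnegative LF with negative derivative outside finitely many hyperbolic equilibria and periodic orbits. It cannot exist in the presence of a transverse homoclinic orbit to an unbalanced periodic orbit. On closed $3$-manifolds, these two cases cover a $C^1$-open and dense set of systems. The proof is an existence proof and does not give an algorithm for the coordinates. Nonhyperbolic equilibria and analytic changes of coordinates were not treated.

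\end{document}
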